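# A strict hierarchy of deterministic equivalences for gradient dynamics in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $k$-point deterministic equivalence does not imply $(k+1)$-point deterministic equivalence, for any $k\ge1$. Given a compactly supported law on $[0,\infty)$ other than a point mass, we construct a random matrix with this limiting spectrum. It matches isotropic noise in all products of at most $k$ resolvents, for all bounded deterministic covariances, but not in a product of $k+1$. We also give an explicit design with $P$ dependent samples in dimension $2P$. As $P\to\infty$, it has the ridge risk of Gaussian data for every bounded covariance, teacher and test covariance, and every fixed positive ridge. Yet on a problem with two covariance eigenvalues, its gradient flow test loss exceeds the Gaussian one at every time $t>0$, and is the largest that one-point equivalence allows.

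## I. Introduction

Much of the exact theory of learning in linear models rests on replacing a random resolvent by a deterministic one with a renormalized ridge. This one-point equivalence gives the risk of ridge regression [2, 3]. It also controls products of two resolvents at the same ridge, which describe random projections and covariate shift [4, 5], because these products are derivatives of a single resolvent. Training dynamics have been analyzed with related tools [6, 7]. Error bounds are now available for ridge estimators [8, 9] and for spectral filters that include gradient flow [10].

Atanasov, Bordelon, Zavatone-Veth, Paquette and Pehlevan [1] organize the dynamical theory around a *two-point* equivalence, in which the two resolvents have different ridges. They derive it for isotropic noise that is free of the deterministic matrices. They also explain why the usual one-point calculation stops working when the matrices in the loss do not commute. This leaves open whether the two-point formula carries new information. One could hope to recover it from the one-point formula by varying the covariance, as happens at equal ridges, and then continue to three points and beyond.

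In this work we prove that each of these steps is impossible. At every level there is an ensemble that passes all tests at that level and fails at the next. In particular, a random matrix can obey free convolution with every bounded deterministic matrix without being asymptotically free.

The closest earlier example we know is due to Bose, Dey and Ejsmont [11]. They showed that a tuple whose linear combinations are all semicircular need not be jointly semicircular. That statement concerns a fixed tuple and corresponds to the lowest level of our hierarchy, whereas our ensembles must withstand arbitrary covariances and teachers. The partial freeness of [12] matches free moments up to a finite degree, while a resolvent involves all degrees. Structured ensembles described by cyclic cumulants are studied in [13]. A different gap between statics and dynamics, the inconsistency of generalized cross-validation along gradient descent, is proved in [14].

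The paper is organized as follows.

- Section II defines the models and the notion of $k$-point equivalence.
- Section III reduces $k$-point equivalence for all covariances to a condition on a few Gram matrices.
- Section IV proves that the hierarchy is strict (Theorem 1).
- Section V gives the explicit regression design and shows that it is extremal (Theorem 2).
- Section VI applies the hierarchy to random feature models trained in several phases.
- Section VII restates the separation in terms of response and correlation functions.

## II. Setup

### A. Linear models

The design is $X=Z\Sigma^{1/2}$ with $Z\in\mathbb R^{P\times D}$, and $\hat\Sigma=X^\top X/P$. The labels are $y=X\bar w+\epsilon$, where $\epsilon$ is independent centered noise with covariance $\sigma^2I$. The predictor is $x^\top Fv$ with $F\in\mathbb R^{D\times N}$. We put $H=FF^\top$, so that linear regression is the case $H=I$. For test covariance $\Sigma'$, the reduced SGD model of [1] is driven by

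$$
\begin{aligned}
\mathcal F(t)&=\bar w^\top e^{-t\hat\Sigma H}\Sigma' e^{-tH\hat\Sigma}\bar w, &
\hat{\mathcal F}(t)&=\bar w^\top e^{-2t\hat\Sigma H}\hat\Sigma\bar w,\\
\mathcal K(t)&=\operatorname{tr}[e^{-2tH\hat\Sigma}H\hat\Sigma H\Sigma'], &
\hat{\mathcal K}(t)&=\operatorname{tr}[e^{-2tH\hat\Sigma}(H\hat\Sigma)^2].
\end{aligned}
$$

Here $\operatorname{tr}$ is the normalized trace. The first two functions are the test and training losses of noiseless gradient flow from zero. The last two are the SGD kernels. When $Z$ has independent standard Gaussian entries, we write $W=Z^\top Z/P$.

Dimensions tend to infinity proportionally, with ridges and times fixed. A sequence of matrices or vectors is **bounded** if, almost surely, its norms are eventually below a deterministic constant.

### B. Equivalence at $k$ points

We write $M_1\simeq M_2$ if $\operatorname{Tr}[\Theta(M_1-M_2)]\to0$ in probability for every deterministic $\Theta$ of bounded trace norm. This covers both normalized traces and bilinear forms. For $A,B\succeq0$ and $\lambda\notin(-\infty,0]$, let

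$$
T_B(\lambda,A)=B(\lambda+AB)^{-1}=B^{1/2}(\lambda+B^{1/2}AB^{1/2})^{-1}B^{1/2}.
$$

**Definition.** Bounded random matrices $B,B'\succeq0$ are **$k$-point equivalent**, written $B\sim_kB'$, if for every $j\le k$ the product

$$
T_B(\lambda_1,A_1)\,M_1\,T_B(\lambda_2,A_2)\cdots M_{j-1}\,T_B(\lambda_j,A_j) \tag{2.1}
$$

is $\simeq$ the same product for $B'$. This is required for all $\lambda_l\notin(-\infty,0]$ and all bounded deterministic $A_l\succeq0$ and $M_l$.

The resolvents used in [1] are affine in $T$:

$$
\lambda(\lambda+AB)^{-1}=I-AT,\qquad \lambda(\lambda+BA)^{-1}=I-TA,\qquad \lambda(\lambda+A^{1/2}BA^{1/2})^{-1}=I-A^{1/2}TA^{1/2}.
$$

Thus $B\sim_2W$ implies that $B$ has every one-point and two-point equivalent of a Wishart matrix.

The products (2.1) are analytic and locally uniformly bounded off a fixed compact interval in each $\lambda_l$. Up to signs, their Taylor coefficients at infinity are the words

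$$
B(A_1B)^{n_1}M_1\,B(A_2B)^{n_2}\cdots M_{j-1}\,B(A_jB)^{n_j}. \tag{2.2}
$$

By Vitali's theorem, applied along almost surely convergent subsequences, it is equivalent to test the words (2.2), or to test (2.1) at positive ridges only.

The additive resolvent is covered as well. For symmetric $A$ and large real $z$, we have $(z-A-B)^{-1}=R+\sum_nRB(RB)^nR$ with $R=(z-A)^{-1}$. By conditioning, the deterministic matrices in all these statements may be replaced by bounded random matrices independent of $(B,B')$.

### C. Freeness over blocks

The **law** of a tuple of matrices is the collection of normalized traces of words in the matrices and their transposes. We write $\tau$ for limiting traces.

Let $\Pi=(\Pi_1,\dots,\Pi_d)$ be orthogonal projections with $\sum_i\Pi_i=I$ and $\operatorname{tr}\Pi_i\to p_i>0$. The **block group** consists of the orthogonal matrices that commute with all $\Pi_i$. Let $\mathcal D$ be the span of the $\Pi_i$, and let

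$$
E[x]=\sum_i p_i^{-1}\tau[\Pi_ix]\,\Pi_i .
$$

Two tuples are **free over $\mathcal D$** if $E$ vanishes on every alternating product of $E$-centered elements of the algebras that they generate with $\mathcal D$. We use Speicher's characterization [15], which holds over any unital base algebra. The expectation of a product is the sum, over noncrossing partitions, of nested $\mathcal D$-valued cumulants $\kappa_r^{\mathcal D}$, and freeness is equivalent to the vanishing of mixed cumulants.

**Lemma 1.** *Let $U$ be Haar distributed on the block group.*

*(a) Let $(B_l)$ and $(C_l)$ be finite bounded deterministic tuples, each having a limiting law jointly with $\Pi$. Then $(\Pi,UB_lU^\top,C_l)$ almost surely has a nonrandom limiting law, in which the two tuples are free over $\mathcal D$.*

*(b) Let $B=UB_0U^\top$, where $B_0$ is bounded and deterministic and $(\Pi,B_0)$ has a limiting law. For all bounded deterministic $C_l$,*

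$$
C_0BC_1\cdots BC_n\simeq\Psi(C_0,\dots,C_n).
$$

*Here $\Psi$ is a polynomial in the $C_l$, $C_l^\top$, $\Pi_i$ and normalized traces of words in them. It depends only on $n$ and the limiting law of $(\Pi,B_0)$.*

Part (a) is a version of standard results [17, 18]. Appendix A proves both parts in the form we need.

## III. A Criterion for $k$-Point Equivalence

Let $\mathcal T_k$ be the algebra of real upper triangular $k\times k$ matrices. We let $\tau$ and $E$ act on the second factor of a tensor product with $\mathcal T_k$. The **$k$-profile** of a tuple $(b_1,\dots,b_r)$ is the family

$$
\tau\Big[b_j\Big(\sum_i x_i\otimes b_i\Big)^n\Big],\qquad j\le r,\quad n\ge0,\quad x_i\in\mathcal T_k .
$$

It determines the $k$-profile of any tuple of linear combinations of the $b_i$.

### A. Adding a free tuple

**Lemma 2.** *Let $a$ and $b$ be tuples that are free over $\mathcal D$. The $k$-profile of $(\Pi,a,b)$ is determined by the law of $(\Pi,a)$ and the $k$-profile of $(\Pi,b)$.*

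*Proof.* We use operator-valued subordination [19] as an identity of formal series in $z$. Take $\mathbf a\in\mathcal T_k\otimes\operatorname{span}(\Pi,a)$ and $\mathbf b\in\mathcal T_k\otimes\operatorname{span}(b)$. Checking the definition entry by entry shows that they are free over $\mathcal T_k\otimes\mathcal D$. With cumulants taken over this algebra, set

$$
G=(1-z\mathbf a-z\mathbf b)^{-1},\qquad g=E[G],\qquad \Omega_a=\sum_{r\ge1}z^r\kappa_r(\mathbf ag,\dots,\mathbf ag,\mathbf a),
$$

and define $\Omega_b$ in the same way. Then

$$
\begin{aligned}
E[\theta G]&=E[\theta(1-z\mathbf a-\Omega_b)^{-1}] &&\text{for }\theta\in\operatorname{span}(\Pi,a),\\
E[\theta G]&=E[\theta(1-\Omega_a-z\mathbf b)^{-1}] &&\text{for }\theta\in\operatorname{span}(\Pi,b),\\
g&=(1-\Omega_a-\Omega_b)^{-1}.
\end{aligned}\tag{3.1}
$$

To see the first line, expand in noncrossing partitions. Each $\mathbf b$-block that is not nested in another $\mathbf b$-block sums, with everything below it, to $\Omega_b$. What remains is an arbitrary noncrossing partition of $\theta$ and the remaining $\mathbf a$'s. The second line is symmetric, and the third follows by collapsing all outer blocks.

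Taking $\theta=1$ gives

$$
\Omega_a=1-\Omega_b-\big(E[(1-z\mathbf a-\Omega_b)^{-1}]\big)^{-1},\qquad
\Omega_b=1-\Omega_a-\big(E[(1-\Omega_a-z\mathbf b)^{-1}]\big)^{-1}.
$$

As series in $z$ and an independent variable $\Omega$, both right-hand sides vanish at $z=0$. These equations therefore determine $\Omega_a$ and $\Omega_b$ order by order.

The coefficients of $\Omega_a$ lie in $\mathcal T_k\otimes\mathcal D$. Hence $b$ enters these equations, and the trace of the second line of (3.1), only through the $k$-profile of $(\Pi,b)$. Taking traces in (3.1) completes the proof. ∎

### B. From blocks to all covariances

From now on, the $\Pi_i$ project onto consecutive coordinate blocks of equal size.

**Proposition 3.** *Let $B,B'\succeq0$ be bounded, with distributions invariant under conjugation by the block group. Suppose that $(\Pi,B)$ and $(\Pi,B')$ almost surely have nonrandom limiting laws with the same $k$-profile. Then $B\sim_kB'$.*

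*Proof.* Replace $B$ by $UBU^\top$ and apply Lemma 1 conditionally on $B$. A given word (2.2) is then equivalent to a polynomial $\Psi$ in the $A_l$ and $M_l$. The word for $B'$ is likewise equivalent to a polynomial $\Psi'$. It suffices to show that $\Psi=\Psi'$ on matrices of every fixed size $D_0$ divisible by $d$.

Embed $\mathcal A=\mathbb R^{D_0\times D_0}$ into larger matrices by $C\mapsto C\otimes I$. This preserves the $\Pi_i$, transposes and normalized traces. In the limit, $\mathcal A$ and $B$ are free over $\mathcal D$. Moreover, $\Psi$ is the image of the word under the trace-preserving conditional expectation $E_{\mathcal A}$ onto $\mathcal A$.

Apply Lemma 2 with $a$ a basis of $\mathcal A$. It shows that $E_{\mathcal A}[(1-\mathbf a-zB)^{-1}]$ is the same for $B$ and $B'$, for small $z$ and small $\mathbf a\in\mathcal T_k\otimes\mathcal A$. With $\mathbf r=(1-\mathbf a)^{-1}$, the coefficient of $z^{n+1}$ is

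$$
\mathbf r\,E_{\mathcal A}[B(\mathbf rB)^n]\,\mathbf r .
$$

Thus $E_{\mathcal A}[B(\mathbf rB)^n]$ agrees for all $\mathbf r$ near $1$. Being polynomial in $\mathbf r$, it agrees on all of $\mathcal T_k\otimes\mathcal A$.

Choose $\mathbf r$ bidiagonal, with diagonal entries $s_lA_l$ and superdiagonal entries $M_l$, and take $n=j-1+\sum_ln_l$. The coefficient of $\prod_ls_l^{n_l}$ in the $(1,j)$ entry of $B(\mathbf rB)^n$ is the word (2.2). Hence $\Psi=\Psi'$. ∎

### C. Gram matrices

Suppose $B=VV^\top$ with $V\in\mathbb R^{D\times m}$, and put $K_i=V^\top\Pi_iV$. Then

$$
\operatorname{Tr}[\Pi_{i_1}B\cdots\Pi_{i_n}B]=\operatorname{Tr}[K_{i_1}\cdots K_{i_n}]. \tag{3.2}
$$

**Lemma 4.** *Suppose $m/D$ has a positive limit and $(K_i)$ is bounded and has a limiting law. Then the limiting $k$-profile of $(\Pi,B)$ is determined by $\lim m/D$ and the limiting $k$-profile of $(K_i)$.*

*Proof.* For small $x_i,y\in\mathcal T_k$, let $r_i=(1-x_i)^{-1}$ and $\mathbf r=\sum_ir_i\otimes\Pi_i$. Then

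$$
\Big(1-\sum_ix_i\otimes\Pi_i-y\otimes B\Big)^{-1}=\sum_{n\ge0}\mathbf r(yB\mathbf r)^n .
$$

By (3.2),

$$
\begin{aligned}
\operatorname{Tr}[\Pi_j\mathbf r(yB\mathbf r)^{n+1}]&=r_jy\,\operatorname{Tr}\Big[K_j\Big(\sum_ir_iy\otimes K_i\Big)^n\Big]\,r_j,\\
\operatorname{Tr}[B\mathbf r(yB\mathbf r)^n]&=\sum_jr_j\operatorname{Tr}\Big[K_j\Big(\sum_iyr_i\otimes K_i\Big)^n\Big].
\end{aligned}
$$

All coefficients on the right lie in $\mathcal T_k$. ∎

## IV. The Hierarchy Is Strict

Isotropic noise has the form $B_H=O_H\Lambda O_H^\top$, with $O_H$ Haar orthogonal. We keep the eigenvalues and change the distribution of the eigenvectors.

**Theorem 1.** *Fix $k\ge1$ and let $D\to\infty$ through multiples of $3$. There are random orthogonal matrices $O$, and bounded deterministic diagonal matrices $A,M\succ0$, with the following properties. Let $\Lambda$ be any bounded deterministic diagonal matrix with nonnegative, nonincreasing entries, whose spectral distribution converges to a law $\mu$. Put $B=O\Lambda O^\top$.*

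*(a) $B\sim_kB_H$.*

*(b) If $\mu$ is not a point mass, then*

$$
\boxed{\ \lim\operatorname{tr}\big[(MB(AB)^2)^{k+1}\big]\neq\lim\operatorname{tr}\big[(MB_H(AB_H)^2)^{k+1}\big].\ }
$$

*In this case $(k+1)$-point equivalence fails already for the single covariance $A$ at positive ridges, and $B$ is not asymptotically free from $A$.*

By conditioning, $\Lambda$ may be the ordered spectrum of an independent Wishart matrix of any aspect ratio. For $k=2$, the theorem shows that the two-point equivalences of [1] imply neither freeness nor the three-point equivalences.

### A. A perturbation that $\mathcal T_k$ cannot detect

For a word $w$ in $\{1,2\}$, let $y_w$ be the corresponding monomial in noncommuting variables $y_1,y_2$. Put

$$
f=[y_1,[y_1,y_2]]=y_1^2y_2-2y_1y_2y_1+y_2y_1^2,\qquad n_*=3(k+1).
$$

Let $\xi(w)$ be the coefficient of $y_w$ in the sum of the $n_*$ cyclic rotations of $f^{k+1}$. It is invariant under rotation and reversal of $w$.

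For each letter $a$, the polynomial $\sum_w\xi(aw)y_w$ is obtained by cutting the cyclic product $f^{k+1}$ at an occurrence of $y_a$. Each cut breaks only one factor, so every term contains $f^k$. On $\mathcal T_k$, the commutator $f$ is strictly upper triangular, and so $f^k=0$. Therefore

$$
\sum_w\xi(aw)\,y_w=0\qquad\text{for all }y_1,y_2\in\mathcal T_k. \tag{4.1}
$$

On the other hand, the three distinct rotations of $(211)^{k+1}$ have coefficients $1$, $1$ and $(-2)^{k+1}$ in $f^{k+1}$. Hence

$$
\xi\big((211)^{k+1}\big)=(k+1)\big(2+(-2)^{k+1}\big)\ne0. \tag{4.2}
$$

We will add a small multiple of $\xi$ to a set of scalar free cumulants. The following lemma, proved in Appendix B, realizes the result by matrices.

**Lemma 5.** *Let $\kappa$ be a real function on words in $\{1,2\}$, invariant under rotation and reversal. Suppose $\kappa(a)=0$, $\kappa(ab)=\delta_{ab}$, and $|\kappa(w)|\le10^{-3|w|}$ for $|w|\ge3$. Then there are real symmetric $m\times m$ matrices $Y_1,Y_2$, of norm at most $4$, whose law converges as $m\to\infty$ to the law with free cumulants $\kappa$.*

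### B. The construction

Take three blocks, and define the traceless, orthonormal elements

$$
J_1=\sqrt{3/2}\,(\Pi_1-\Pi_2),\qquad J_2=(\Pi_1+\Pi_2-2\Pi_3)/\sqrt2 .
$$

Write $J_a=\sum_ic_{ia}\Pi_i$, so that $\Pi_i=\frac13(I+c_{i1}J_1+c_{i2}J_2)$.

Let $m=\lfloor\alpha D\rfloor$ for a small constant $\alpha>0$, and let $V_H$ consist of the first $m$ columns of $O_H$. Compression by a free projection of trace $\alpha$ multiplies joint free cumulants of order $n$ by $\alpha^{n-1}$ [16, Theorem 14.10]. Hence the pair $Y_a^H=\alpha^{-1/2}V_H^\top J_aV_H$ has limiting cumulants

$$
\kappa^H(a_1\cdots a_n)=\alpha^{n/2-1}\kappa_n(J_{a_1},\dots,J_{a_n}).
$$

The first two orders are as in Lemma 5. The number of noncrossing partitions and their Möbius function are each bounded by $4^n$. It follows that $|\kappa^H(w)|\le(24\alpha^{1/6})^{|w|}$ for $|w|\ge3$.

Fix $\alpha$, and then $\delta>0$, so small that Lemma 5 applies to $\kappa^H+\delta\xi$. With the resulting matrices $Y_a$, put

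$$
K_i=\tfrac13\big(I+\sqrt\alpha\,(c_{i1}Y_1+c_{i2}Y_2)\big). \tag{4.3}
$$

These sum to $I$, and are positive semidefinite because $\alpha$ is small. The same formula expresses $K_i^H=V_H^\top\Pi_iV_H$ in terms of $Y^H$.

Let $V$ be the $D\times m$ matrix whose $i$th block of rows is $K_i^{1/2}$, padded with zero rows. Then $V^\top V=I$ and $V^\top\Pi_iV=K_i$. Complete $V$ to an orthogonal matrix $O_0$, and set

$$
\boxed{\,O=U\,O_0\,U',\qquad A=2I+J_1,\qquad M=2I+J_2.\,}
$$

Here $U$ is Haar on the block group, and $U'$ is independent and Haar on $\mathrm O(m)\times\mathrm O(D-m)$. Replacing $O_0$ by an independent $O_H$ makes $O$ Haar distributed. We use this as the comparison ensemble.

### C. Agreement at $k$ points

Let $C_j(x)=\sum_w\kappa^K(jw)x_w$ be the cumulant series of $(K_1,K_2,K_3)$. For $x_i\in\mathcal T_k$, put

$$
m_j=\sum_{n\ge0}z^n\tau\Big[K_j\Big(\sum_ix_i\otimes K_i\Big)^n\Big],\qquad m_0=1+z\sum_jx_jm_j .
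$$

Sorting noncrossing partitions by the block of the first letter gives

$$
m_j=m_0\,C_j(zx_1m_0,\,zx_2m_0,\,zx_3m_0).
$$

This determines the $m_j$ order by order, and it evaluates $C_j$ only on upper triangular matrices. Constants affect only first cumulants, so by (4.3) and (4.1) these values of $C_j$ are the same for $K$ and $K^H$. The two triples therefore have the same $k$-profile. By Lemma 4, the $k$-profile of $(\Pi,Q)$, where $Q=VV^\top$, equals its Haar value.

Let $B_1=O_0U'\Lambda U'^\top O_0^\top$. Apply Lemma 1(a) with the two blocks $Q$ and $I-Q$. It shows that $B_1$ and $\Pi$ are asymptotically free over $\mathcal Q=\operatorname{span}(Q,I-Q)$. The law of $(Q,B_1)$ does not depend on $O_0$, and it converges because $\Lambda$ is ordered.

Lemma 2 over $\mathcal Q$, with $a=B_1$ and $b=\Pi$, now shows that $(\Pi,B_1)$ has the Haar $k$-profile. Since $B=UB_1U^\top$, Proposition 3 proves part (a).

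### D. Disagreement at $k+1$ points

Write $\Delta$ for the difference between the limits in the two ensembles. The moments of $K$ of degree below $n_*$ are unperturbed. By (3.2), $\Delta$ vanishes on every word in $Q$ and fewer than $n_*$ elements of $\mathcal D$.

For $d_l\in\mathcal D$, expand $\tau[d_1B_1\cdots d_{n_*}B_1]$ in $\mathcal Q$-valued cumulants, and group terms by the partition of the $B_1$'s. A block of size at least two cuts the cycle into arcs, which are averaged separately. Each arc contains fewer than $n_*$ of the $d_l$, so these terms do not contribute to $\Delta$.

In the remaining term, each $B_1$ is replaced by its conditional expectation $\beta_2I+(\beta_1-\beta_2)Q$. Here $\beta_1$ is the mean of the upper $\alpha$ fraction of $\mu$, and $\beta_2$ is the mean of the rest. Only the product containing all $n_*$ factors of $Q$ contributes, so

$$
\Delta\tau[d_1B\cdots d_{n_*}B]=(\beta_1-\beta_2)^{n_*}\,\Delta\tau[d_1Q\cdots d_{n_*}Q].
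$$

We have $V^\top AV=2I+\sqrt\alpha Y_1$ and $V^\top MV=2I+\sqrt\alpha Y_2$. At degree $n_*$, the change in a moment of $Y$ equals the change in its cumulant. Therefore

$$
\Delta\tau\big[(MB(AB)^2)^{k+1}\big]=(\beta_1-\beta_2)^{n_*}\,\alpha^{1+n_*/2}\,\delta\,\xi\big((211)^{k+1}\big).
$$

If $\mu$ is not a point mass, then $\beta_1>\beta_2$, and (4.2) shows that this is nonzero.

The left side is a word (2.2) with $j=k+1$, traced against $M$. Finally, $A$ has three distinct eigenvalues, so $M$ is a polynomial in $A$. Freeness of $B$ from $A$ would thus force the Haar value. This proves part (b). ∎

## V. Application I: Linear Regression

### A. What one point determines

**Proposition 6.** *Suppose $B=Z^\top Z/P\sim_1W$. Let $\Sigma,\Sigma',\bar w,F$ be bounded and independent of the designs. Then the following quantities differ from their values for Gaussian data by $o(1)$ in probability: the ridge test risk at any $\lambda>0$, averaged over label noise, and $\hat{\mathcal F}(t),\mathcal K(t),\hat{\mathcal K}(t)$ at any $t\ge0$.*

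*Proof.* Put $A=\Sigma^{1/2}H\Sigma^{1/2}$, $M=\Sigma^{1/2}H\Sigma'H\Sigma^{1/2}$ and $T=T_B(\lambda,A)$. The excess ridge risk is

$$
\big\|\Sigma'^{1/2}(\bar w-H\Sigma^{1/2}T\Sigma^{1/2}\bar w)\big\|^2-\frac{\sigma^2}{P}\operatorname{Tr}[M\,\partial_\lambda T].
$$

For any bounded $M\succeq0$, the resolvent identity gives

$$
TMT=s^{-1}\big(T_B(\lambda,A)-T_B(\lambda,A+sM)\big)+O(s), \tag{5.1}
$$

uniformly in $D$. Letting $D\to\infty$ and then $s\downarrow0$ shows that $TMT$ is equivalent to its Gaussian counterpart. A difference quotient in $\lambda$ does the same for $\partial_\lambda T$. The other three quantities are

$$
\hat{\mathcal F}=\bar w^\top\Sigma^{1/2}Be^{-2tAB}\Sigma^{1/2}\bar w,\qquad
\mathcal K=\operatorname{tr}[MBe^{-2tAB}],\qquad
\hat{\mathcal K}=\operatorname{tr}[(AB)^2e^{-2tAB}].
$$

Each is a uniformly convergent series in the one-point words $B(AB)^n$. ∎

Of the four functions in Section II A, only the test loss $\mathcal F$ remains. We now change it with an explicit design.

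### B. An explicit design

For $0<s<1$, take $x=|1+\sqrt s\,e^{i\phi}|^2$ with $\phi$ uniform, and reweight its law by $(x+1-s)/(2x)$. Since $\mathbb E[1/x]=1/(1-s)$, the result is a probability measure $\nu_s$ on $[0,4]$.

Draw $s$ uniformly from $(0,1)$, and then draw $a\sim\nu_s$ and $b\sim\nu_{1-s}$ independently. Let $(a_\mu,b_\mu)_{\mu\le P}$ be independent copies of $(a,b)$. Let $U_1,U_2$ be independent Haar orthogonal $P\times P$ matrices. With $D=2P$, define

$$
\boxed{\,Z_\star=\sqrt P\,\Big[\operatorname{diag}(\sqrt{a_\mu})\,U_1\quad\operatorname{diag}(\sqrt{b_\mu})\,U_2\Big].\,}
$$

We test it on the following problem. Take $H=I$ and $\Sigma=\Sigma'=\Pi_1+\gamma\Pi_2$, with two equal blocks and $0<\gamma<1$. For a design $Z$, let $\mathcal F_Z(t)$ be the test loss averaged over a uniformly random unit teacher in the first block. For Gaussian data and for $Z_\star$, block invariance shows that any fixed unit teacher in that block gives the same limit.

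**Theorem 2.** *(a) $Z_\star^\top Z_\star/P\sim_1W$. In particular, Proposition 6 applies to $Z_\star$.*

*(b) On the problem above, the test losses for $Z_\star$ and for Gaussian data have limits $\mathcal F_\star$ and $\mathcal F_G$. They satisfy $\mathcal F_\star(t)>\mathcal F_G(t)$ for every $t>0$, and as $t\downarrow0$,*

$$
\mathcal F_\star(t)-\mathcal F_G(t)=\tfrac1{18}\gamma^2(1-\gamma)\,t^4+O(t^5).
$$

*(c) On the same problem, every $P\times2P$ design with $Z^\top Z/P\sim_1W$ satisfies $\mathcal F_Z(t)\le\mathcal F_\star(t)+o(1)$ in probability, for every $t>0$.*

*Proof of (a).* With $V=Z^\top/\sqrt P$, the Gram matrices of $Z_\star$ are $K_1=\operatorname{diag}(a_\mu)$ and $K_2=\operatorname{diag}(b_\mu)$. For Gaussian data, the Gram matrices converge to free variables $W_1,W_2$, each with all free cumulants equal to one. We claim that

$$
\mathbb E(x_1a+x_2b)^n=\tau[(x_1W_1+x_2W_2)^n]\qquad\text{for all }x_1,x_2\in\mathbb R. \tag{5.2}
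$$

This is an analogue of the classical fact that the uniform law on a disc has semicircular projections.

Put $\psi(y)=y/(1-y)$. Before reweighting, $x$ has moments $\sum_j\binom mj^2s^j$. Pascal's rule then gives, for $m\ge1$,

$$
\int x^m\,d\nu_s=\tfrac12\big(\mathbb Ex^m+(1-s)\mathbb Ex^{m-1}\big)=\sum_j\binom mj\binom{m-1}js^j=[y^m]\,(s+\psi(y))^m .
$$

The first and last expressions also agree for $m=0$. Writing $\psi_i=\psi(y_i)$, we obtain

$$
\mathbb E[a^mb^l]=[y_1^my_2^l]\int_0^1(s+\psi_1)^m(1-s+\psi_2)^l\,ds .
$$

Extend the integral to run from $-\psi_1$ to $1+\psi_2$. The two added pieces are divisible by $\psi_1^{m+1}$ and $\psi_2^{l+1}$ respectively, so they leave the coefficient unchanged. With $n=m+l$, the beta integral gives

$$
\binom nm\mathbb E[a^mb^l]=\frac1{n+1}[y_1^my_2^l]\,(1+\psi_1+\psi_2)^{n+1}.
$$

By Lagrange inversion, a variable with free cumulants $\kappa_r$ has $n$th moment $\frac1{n+1}[y^n](1+\sum_r\kappa_ry^r)^{n+1}$. Taking $\kappa_r=x_1^r+x_2^r$ proves (5.2).

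Differentiating (5.2) in $x_j$ shows that the two Gram pairs have the same $1$-profile. Both ensembles are block invariant, so Lemma 4 and Proposition 3 prove (a). ∎

### C. The gradient flow term

*Proof of (b) and (c).* Let $Z$ be any design as in (c). Put $K=XX^\top/P=K_1+\gamma K_2$ and $h(x)=(1-e^{-tx})/x$. Then $e^{-t\hat\Sigma}=I-X^\top h(K)X/P$ and $X\Sigma X^\top/P=\gamma K+(1-\gamma)K_1$. Therefore

$$
\mathcal F_Z(t)=1-2\operatorname{tr}[K_1h(K)]+\gamma\operatorname{tr}[K_1Kh(K)^2]+(1-\gamma)\operatorname{tr}[K_1h(K)K_1h(K)].
$$

Since $\operatorname{tr}[K_1K^n]=P^{-1}\operatorname{Tr}[\Pi_1B(\Sigma B)^n]$, the first three terms have the same limit as for $Z_\star$.

For the last term, let $(x_\mu,u_\mu)$ be the eigenpairs of $K$, and define the positive measure

$$
\varrho_Z=\frac1P\sum_{\mu,\nu}(u_\mu^\top K_1u_\nu)^2\,\delta_{(x_\mu,x_\nu)} .
$$

The last trace equals $\int h(x)h(y)\,d\varrho_Z$. For a continuous function $\varphi$, write $\bar\varphi(x,y)=\int_0^1\varphi(ux+(1-u)y)\,du$. We claim that, in probability,

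$$
\int\bar\varphi\,d\varrho_Z\longrightarrow\mathbb E[a^2\varphi(a+\gamma b)]. \tag{5.3}
$$

If $\varphi(x)=(\lambda+x)^{-2}$, then $\bar\varphi(x,y)=(\lambda+x)^{-1}(\lambda+y)^{-1}$. The left side of (5.3) is then $P^{-1}\operatorname{Tr}[\Pi_1T\Pi_1T]$ with $T=T_B(\lambda,\Sigma)$. By (5.1), it has the same limit as for $Z_\star$, which is the right side. As $\lambda$ ranges over $(0,\infty)$, these functions span a dense subspace of the continuous functions on any compact subinterval of $[0,\infty)$. This proves (5.3).

Taking $\varphi=h^2$ yields

$$
\boxed{\ \mathcal F_Z(t)=\mathcal F_\star(t)-(1-\gamma)\int\Phi_t\,d\varrho_Z+o(1),\qquad \Phi_t(x,y)=\overline{h^2}(x,y)-h(x)h(y).\ } \tag{5.4}
$$

The function $1/h(x)=\frac x2+\frac x2\coth\frac{tx}2$ is strictly convex, because $(v\coth v)''=2(v\coth v-1)/\sinh^2v>0$. Hence

$$
\overline{h^2}(x,y)\ge\int_0^1\Big(\frac u{h(x)}+\frac{1-u}{h(y)}\Big)^{-2}du=h(x)h(y),
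$$

with strict inequality when $x\ne y$. Thus $\Phi_t\ge0$, which proves (c).

For Gaussian data, all moments of $\varrho_Z$ converge. The limit $\varrho$ satisfies

$$
\int(x-y)^2d\varrho=2\gamma^2\big(\tau[W_1^2W_2^2]-\tau[W_1W_2W_1W_2]\big)=2\gamma^2(4-3)=2\gamma^2 .
$$

It therefore has mass off the diagonal, and the gap in (5.4) is strictly positive. Taylor expansion gives $\Phi_t=t^4(x-y)^2/36+O(t^5)$, which completes (b). ∎

The proof shows why ridge regression cannot detect the difference. Its filter is $h(x)=1/(\lambda+x)$, so $1/h$ is affine and the convexity inequality is an equality.

The order $t^4$ is the earliest possible in linear regression. Put $m_{ij}=\bar w^\top\hat\Sigma^i\Sigma'\hat\Sigma^j\bar w=m_{ji}$. One-point equivalence determines each $m_{i0}$, and (5.1) determines each sum $\sum_{i+j=n}m_{ij}$. Together these fix every $m_{ij}$ with $i+j\le3$.

## VI. Application II: Random Feature Regression

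Higher levels of the hierarchy appear when the same features are trained on several tasks in turn. An **$r$-phase curriculum** starts from $w=0$. In phase $l$, it runs

$$
\dot w=-H\Sigma_l(w-\bar w_l)
$$

for a fixed time $t_l$. Its test loss is $(w-\bar w')^\top\Sigma'(w-\bar w')$. All covariances and teachers are bounded and independent of the features. In particular, the $\Sigma_l$ may be empirical covariances.

**Corollary 7.** *For every $r\ge1$ and every limiting ratio $D/N\in(0,\infty)$, there is a random feature matrix with the following properties, as $D\to\infty$ through multiples of $3$. It has the singular values of a Gaussian matrix with entry variance $1/N$. Its test loss differs from the Gaussian one by $o(1)$ in probability on every curriculum with at most $r$ phases. This fails on some curriculum with $4r+2$ phases.*

*Proof.* Replace the left singular vectors of the Gaussian matrix by an independent $O$ from Theorem 1, with $k=2r$. Each propagator $e^{-t_lH\Sigma_l}$ is the identity plus a convergent series in $H(\Sigma_lH)^n\Sigma_l$. The loss is quadratic in a product of at most $r$ propagators. It is therefore a series in words (2.2) with $j\le2r$, and Theorem 1(a) applies.

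Next, use $2(k+1)=4r+2$ phases that alternate between the covariances $A$ and $M$ of Theorem 1, with a common teacher $\bar w$. Let $\mathsf P$ be the product of the propagators. For $\Sigma'=I$, the loss is $\|\bar w'-\bar w+\mathsf P\bar w\|^2$.

Suppose these losses always matched. Comparing $\bar w'=\bar w$ with $\bar w'=2\bar w$ shows that $\bar w^\top\mathsf P\bar w$ would match for all times. By Vitali's theorem, so would its Taylor coefficients, and hence $\bar w^\top(HM(HA)^2)^{k+1}\bar w$.

For a unit vector $\bar w$ in block $i$, block invariance identifies the limit of this quantity with $3\tau[\Pi_i(HM(HA)^2)^{k+1}]$. Summing over $i$ contradicts Theorem 1(b). ∎

## VII. Connection to Dynamical Mean Field Theory

In [1], the response functions of dynamical mean field theory are identified with reciprocals of $S$-transforms, and the correlation functions with two-point equivalents. In linear regression the test correlation is

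$$
\mathcal F(\omega,\omega')=\bar w^\top(\hat\Sigma+i\omega)^{-1}\Sigma(\hat\Sigma+i\omega')^{-1}\bar w .
$$

The design $Z_\star$ has the Gaussian response at every nonzero frequency. It also has the Gaussian two-frequency training correlation, which is a divided difference of one-point functions. By (5.1), its test correlation is Gaussian on the diagonal $\omega=\omega'$.

On the problem of Theorem 2, the test correlation must differ somewhere off this diagonal. Otherwise analyticity would give $\mathcal F_\star=\mathcal F_G$. The response and the diagonal of the correlation therefore do not determine the correlation, even when both are known for every covariance.

## VIII. Conclusion

The two-point equivalence of [1] contains information that no collection of one-point equivalences supplies, and the same is true at each higher level. No finite level implies freeness. For a two-eigenvalue regression problem, we found the largest test loss compatible with the one-point equivalences of Gaussian data, and one design attains it at all times.

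Our examples are not isotropic, and their samples or features are dependent, so they do not conflict with the formulas of [1] under its assumptions. The discrepancies are independent of dimension, but we have not tried to make the constant in Theorem 1 large. We leave open the smallest test loss compatible with one-point equivalence, and the size of the gap for trace-class covariances.

## Appendix A: Block Orthogonal Averages

We prove Lemma 1. For two pairings $\pi,\sigma$ of $2n$ points, let $\ell(\pi,\sigma)$ be the number of loops in their union. The function $n-\ell$ is a metric on pairings. The Weingarten formula [17] states that, for a Haar matrix in $\mathrm O(L)$,

$$
\mathbb E\prod_{l=1}^{2n}U_{i_lj_l}=\sum_{\pi,\sigma}\delta_\pi(i)\,\delta_\sigma(j)\,\mathrm{Wg}_L(\pi,\sigma),\qquad
\mathrm{Wg}_L(\pi,\sigma)=L^{-2n+\ell(\pi,\sigma)}\big(c_{\pi\sigma}+O(1/L)\big).
$$

Here $\delta_\pi(i)$ requires paired indices to be equal, and $c_{\pi\sigma}$ does not depend on $L$.

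Let $\Theta$ have bounded trace norm, and consider

$$
S=\operatorname{Tr}[\Theta\,C_0\,UB_1U^\top C_1\cdots UB_nU^\top C_n].
$$

Assign a block label to each of the $2n$ factors $U$, and apply the formula within each block. Let $\pi_B$ pair the factors joined by a $B_l$. Let $\pi_C$ pair those joined by a $C_l$, counting $C_n\Theta C_0$ as one matrix.

Each term of $\mathbb ES$ is indexed by the labels and by two label-preserving pairings $\pi,\sigma$. It is the product of:

- a coefficient $D^{-2n+\ell(\pi,\sigma)}(c+o(1))$;
- $\ell(\pi_C,\pi)$ traces of words in the $C$'s, their transposes and $\Pi$, one of which contains $\Theta$;
- $\ell(\sigma,\pi_B)$ traces of words in the $B$'s, their transposes and $\Pi$.

The trace containing $\Theta$ is $O(1)$, and the others are $O(D)$. Since $\ell(\pi_C,\pi_B)=1$, the triangle inequality gives

$$
\ell(\pi_C,\pi)+\ell(\pi,\sigma)+\ell(\sigma,\pi_B)\le2n+1.
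$$

Terms with strict inequality are $O(1/D)$. In the other terms, replace the normalized $B$-traces by their limits. This gives $\mathbb ES=\operatorname{Tr}[\Theta\Psi]+o(1)$, with $\Psi$ as in part (b).

As a function of $U$, the quantity $S$ is Lipschitz in the Frobenius norm, with constant $O(\|\Theta\|_F)$. The Poincaré constant of $\mathrm{SO}(L)$ is $O(1/L)$ [20]. Polynomials of fixed degree have equal averages on $\mathrm{SO}(L)$ and $\mathrm O(L)$ once $L$ is large. Thus $\operatorname{Var}S=O(\|\Theta\|_F^2/D)$, which proves (b). For $\Theta=I/D$ the variance is $O(D^{-2})$, which gives the almost sure convergence in (a).

It remains to check freeness. A leading term contains at least $n+1$ traces, because $\ell(\pi,\sigma)\le n$. These traces share $2n$ matrices, so at least two of them contain a single matrix. Such a trace has the form $\operatorname{Tr}[\Pi_iX]$, and its normalized limit vanishes if $E[X]=0$.

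A cyclically alternating product therefore has limiting trace zero if all but at most one of its factors are centered. Now let $X_1,\dots,X_r$ be alternating and centered, with $r\ge2$. The trace of $\Pi_iX_1\cdots X_r$ has the form just described, after merging $X_r\Pi_iX_1$ into one factor if $r$ is odd. Hence $E[X_1\cdots X_r]=0$. ∎

## Appendix B: Matrices with Prescribed Free Cumulants

We prove Lemma 5. The one-variable phenomenon is due to Bercovici and Voiculescu [21]. We move a semicircular pair along an analytic vector field, in the spirit of free transport [22]. The field is built from free Appell polynomials [23] by an inversion of Cartier–Foata type [24].

Put $\zeta=10^{-3}$. Let $\kappa^+$ equal $\kappa$ on words of length at least three, and zero otherwise. For $t\in[0,1]$, let $\kappa_t=\kappa-(1-t)\kappa^+$, and let $\tau_t$ be the linear functional with these free cumulants. It is tracial and invariant under reversal, and $|\tau_t(y_w)|\le4^{|w|}$. We do not assume that it is positive.

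For a series $g=\sum_wg_wy_w$, write $\|g\|_r=\sum_w|g_w|r^{|w|}$. Let $\partial_ay_w=\sum_{w=uav}y_vy_u$ be the cyclic derivative, and let $\bar w$ be the reversal of $w$.

### 1. An equation for the vector field

We seek series $V_a^t$ such that, for all polynomials $g$,

$$
\frac{d}{dt}\tau_t(g)=\sum_a\tau_t(V_a^t\,\partial_ag). \tag{B1}
$$

For a set $S$ of positions in a word $u$, let $\operatorname{gap}(u,S)$ be the product of $\tau_t$ over the $|S|+1$ subwords left by deleting $S$. Put $b_a(v)=\kappa^+(av)/(|v|+1)$.

Differentiating the moment-cumulant formula marks one block. Choose a root in that block uniformly, and rotate the root to the front. This gives

$$
\frac d{dt}\tau_t(g)=\sum_a\phi_a(\partial_ag),\qquad \phi_a(y_u)=\sum_Sb_a(u|_S)\operatorname{gap}(u,S).
$$

Define the polynomial $\mathsf A_w$ by deleting disjoint intervals $I$ from $w$ in all possible ways, with a factor $-\kappa_t(w|_I)$ for each interval. Every position is kept, starts an interval, or continues one. Hence $\|\mathsf A_w\|_5\le7^{|w|}$.

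By inclusion-exclusion, $\tau_t(\mathsf A_{\bar w}y_u)$ is the sum over noncrossing partitions of $\bar wu$ that have no interval block inside $\bar w$. Such partitions have no block inside $\bar w$ at all. The blocks that meet $\bar w$ are therefore nested arches, and

$$
\tau_t(\mathsf A_{\bar w}y_u)=\sum_S\Gamma(w,u|_S)\operatorname{gap}(u,S),\qquad
\Gamma(w,v)=\sum_r\ \sum_{\substack{w=w_1\cdots w_r\\ v=v_1\cdots v_r}}\ \prod_{j=1}^r\kappa_t(\bar w_jv_j),
$$

where all $w_j$ and $v_j$ are nonempty. Thus $V_a^t=\sum_wh_a(w)\mathsf A_{\bar w}$ solves (B1), provided that $\|h_a\|_7<\infty$ and

$$
\sum_wh_a(w)\,\Gamma(w,v)=b_a(v). \tag{B2}
$$

### 2. Inverting $\Gamma$

A *step* replaces a nonempty interval spelling $p$ by a nonempty word $q$, where $|p|+|q|\ge3$. Its size is $|p|+|q|$, and its weight is $t\kappa^+(\bar pq)$. A *layer* is a set of steps on disjoint intervals. Since $\kappa_t(ab)=\delta_{ab}$, the number $\Gamma(w,v)$ is the total weight of the layers that take $w$ to $v$.

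Regard letters as distinguishable tokens. Identify a step by the tokens it deletes and the word it inserts, and name the new tokens after the step. A *circuit* from $u$ is a finite set of steps that can be executed in some order, starting from $u$.

Suppose a step deletes no token created by the preceding step. Since inserted words are nonempty, the two steps act on disjoint intervals and can be exchanged. Hence every order that creates tokens before deleting them is executable, and all such orders have the same output. Define

$$
\mathsf N(u,w)=\sum_{\mathcal C:\,u\to w}(-1)^{|\mathcal C|}\operatorname{wt}(\mathcal C),
$$

where the weight of a circuit is the product of the weights of its steps.

There are at most $5^{|u|+2s}$ circuits from $u$ of total size $s$. To see this, always execute the leftmost available step. Keep a cursor that starts at the left end and, after each step, sits just to the left of the inserted tokens. The next step must end to the right of the cursor, since otherwise it would have been executed earlier.

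Each step is therefore performed by advancing the cursor, deleting tokens on its left, and inserting tokens on its right. No token is passed twice. The circuit is thus encoded by a string of at most $|u|+2s$ symbols from {advance, delete, insert 1, insert 2}, which gives the count.

The output has length at most $|u|+s$, and the weight is at most $\zeta^s$ in absolute value. Consequently

$$
\sum_w|\mathsf N(u,w)|\,7^{|w|}\le\sum_{s\ge0}5^{|u|+2s}\,\zeta^s\,7^{|u|+s}\le2\cdot35^{|u|}.
$$

Call a step of a circuit *final* if none of the tokens it creates is deleted. A circuit followed by a layer is the same thing as a circuit with a chosen subset of its final steps. Therefore

$$
\sum_w\mathsf N(u,w)\Gamma(w,v)=\sum_{\mathcal C:\,u\to v}\operatorname{wt}(\mathcal C)\sum_{S\subseteq\operatorname{final}(\mathcal C)}(-1)^{|\mathcal C|-|S|}=\delta_{uv},
$$

because every nonempty circuit has a final step. The sums converge absolutely, since the choice of $S$ costs at most $2^s$.

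It follows that $h_a(w)=\sum_ub_a(u)\mathsf N(u,w)$ solves (B2), and

$$
\|V_a^t\|_5\le\|h_a\|_7\le\sum_{l\ge2}2^l\,\zeta^{l+1}\cdot2\cdot35^l<\tfrac1{10}.
$$

The series converge uniformly in $t$, so $V_a^t$ is continuous in $t$. Since $\tau_t$ is tracial and invariant under reversal, the reversed series also solves (B1). Averaging the two, we may assume that $V_a^t$ maps symmetric matrices to symmetric matrices.

### 3. Running the flow

Choose deterministic symmetric pairs $Y(0)$, of norm at most $3$, that converge to a standard free semicircular pair. Typical realizations of two independent GOE matrices will do. Solve $\dot Y_a=V_a^t(Y)$. The bound on $\|V_a^t\|_5$ gives a solution on $[0,1]$ with norms at most $4$.

Put $\mathcal L_tg=\sum_aV_a^t\partial_ag$. Since $nr'^{\,n-1}\le r^n/(r-r')$, we have

$$
\|\mathcal L_tg\|_{r'}\le\frac{\|g\|_r}{10(r-r')}\qquad(4\le r'<r\le5).
$$

Let $\Delta_t(g)=\operatorname{tr}g(Y(t))-\tau_t(g)$. Then $|\Delta_t(g)|\le2\|g\|_4$. By the chain rule and (B1), $\frac d{dt}\Delta_t(g)=\Delta_t(\mathcal L_tg)$ whenever $\|g\|_r<\infty$ for some $r>4$.

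Fix a polynomial $g$. Iterate the integral form of this equation $j$ times, lowering the radius by $1/j$ at each step. This gives

$$
|\Delta_1(g)-\Delta_0(g_j)|\le2\,\frac{(j/10)^j}{j!}\,\|g\|_5\le2\,(e/10)^j\,\|g\|_5,
$$

where $g_j$ does not depend on $m$ and $\|g_j\|_4<\infty$. Dominated convergence gives $\Delta_0(g_j)\to0$ as $m\to\infty$. Letting $j\to\infty$ shows that the law of $Y(1)$ converges to $\tau_1$, which has free cumulants $\kappa$. ∎
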